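# The optimal cost of confirming infected individuals by two-stage pooled testing at low prevalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aldridge proposed judging a pooled testing scheme by its ETI, the expected number of tests per infected individual found, and computed it for one family of two-stage schemes. We ask for the best ETI among all two-stage schemes in his 'practical' model. Here individuals are infected independently with probability $p$, tests have perfect specificity and a fixed sensitivity $u$, and each case must be confirmed by an individual test.

We find the answer to within an additive $o(1)$ as $p\to0$. With one confirmatory test per suspect, it is
$$\frac1u\min_{b\in\{1,2,\dots\}}\Big\{\frac1C\ln\frac{\mathrm e}{bp}+b\Big\}+o(1),$$
where $C$ is the Shannon capacity of a test. We also treat repeated confirmation. The optimum is attained by tying individuals into bundles of size $b$. The main step is a matching lower bound for every first-stage design, which is strictly stronger than the rate–distortion bound.

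## I. Introduction

### A. The problem

In pooled testing, or group testing, samples from several individuals are mixed and tested together. (The idea is due to Dorfman [2] and is surveyed in [3].) Most of the theory asks for every individual to be classified. Aldridge [1] pointed out that a screening programme with many people and few tests should instead minimise
$$\mathrm{ETI}=\frac{\text{expected number of tests}}{\text{expected number of infected individuals found}}.$$
In his practical model, a stage of pooled tests is followed by individual confirmation of the suspects. He computes the ETI of schemes that put each individual in $r$ pools of size $s$ and retest those whose pools are all positive.

This model raises a question of its own. Suspects will be retested anyway, so the first stage need not be sure about them. Missed cases carry no direct penalty, so it need not be sure about anyone else. *How much doubt should the first stage leave, and what is the best ETI?*

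We answer this for fixed sensitivity as the prevalence $p$ tends to $0$. It is optimal to tie individuals into small bundles, identify almost all the infected bundles, and leave open only which member of each is infected. With one confirmatory test per suspect, the best bundle size depends on the sensitivity but not on $p$. Rate–distortion theory allows more economical kinds of doubt, but we prove that nonadaptive pooled tests cannot exploit them.

The leading term, $\ln(1/p)/C$, is what earlier work would predict. With $n^\theta$ infected individuals among $n$, this many tests per infected individual are necessary and sufficient for approximate recovery. Scarlett and Cevher [4] proved this for perfect tests and symmetric noise, and Coja-Oghlan et al. [5] for general binary noise. Scarlett [6] combined such a first stage with individual retesting. McMorrow and Scarlett [7] attained the same rate without false positives when tests are perfect, which settles the 'theoretical' model of [1]. Allowing a moderately longer list of suspects does not change the leading term [8]. (If every infected individual must be found with certainty, two stages of perfect tests need asymptotically $\ln(1/p)/(\ln2)^2$ tests per infected individual [9], [10].)

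These results leave $o(\ln(1/p))$ tests per infected individual undetermined, and the question above lies inside that error. Our error is $o(1)$.

### B. The models

We consider two models, which share the following assumptions.

- Each of $n$ individuals is infected independently with known probability $p=1-q$. The tester chooses $n$. We write $X$ for the infected set and $\Lambda=\ln(1/p)$.
- A test containing no infected individual is negative. Any other test is positive with probability $u\in(0,1]$, independently between tests. The sensitivity $u$ is fixed as $p\to0$.
- The *first stage* consists of arbitrary pools $A_1,\dots,A_T$, chosen in advance, with results $Y=(Y_1,\dots,Y_T)\in\{0,1\}^T$.

In the *practical model* of [1] there is a second stage.

- Individual $i$ receives $m_i=m_i(Y)$ individual tests, where $m_i\le M$ for a fixed $M\in\{1,2,\dots,\infty\}$. The schemes in [1] have $M=1$.
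- An individual is *found* if one of these tests is positive. For an infected individual this has probability $f(m_i)$, where $f(m)=1-(1-u)^m$.
- $\mathrm{ETI}^*_M$ is the infimum of the ETI over all such schemes. We may take schemes to be deterministic, since a mixture is no better than its best component.

In the *shortlist model* we stop after the first stage.

- We output a set $L=L(Y)$, and write $k=\mathbb E|L\cap X|$ for the expected number of infected individuals on it.
- For fixed $\beta>1$, we write $\tau^*(\beta)$ for the infimum of $T/k$ subject to $k>0$ and $\mathbb E|L|\le\beta k$.

Information is measured in nats. We write $h$ for binary entropy and $D$ for relative entropy, identifying a Bernoulli law with its mean. A test is a Z-channel. Its capacity $C$, and the probability $a$ of a positive result at capacity, are
$$C=\ln\big(1+\mathrm e^{-h(u)/u}\big),\qquad a=1-\mathrm e^{-C}.$$
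Direct calculation gives $0<a<u$ and
$$D(0\|a)=D(u\|a)=C.\tag{1}$$

## II. Results for the practical model

Our scheme has two parameters, $b$ and $m$. Split the population into *bundles* of $b$ individuals, who always enter the same pools. Use the first stage to estimate which bundles contain an infected individual. Then give every member of those bundles $m$ individual tests.

**Theorem 1.** *Fix $u\in(0,1]$ and $M\in\{1,2,\dots,\infty\}$. In the practical model, $\mathrm{ETI}^*_M=\eta+o(1)$ as $p\to0$, where*
$$\eta=\min_{b\ge1,\ 1\le m\le M}\ \frac{\dfrac1C\ln\dfrac{\mathrm e}{bp}+bm}{1-(1-u)^m}\tag{2}$$
*and the minimum is over integers.*

The proof uses two statements about first stages, both proved in Section III.

**Proposition 2.** *Fix $u$ and $R>0$. Take a first stage, a shortlist $L$ with $k>0$, and real numbers $c_i\ge0$ and $v_i$ for $i\in L$, which may depend on $Y$. Suppose that*
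$$T+\mathbb E|L|\le k(\Lambda/C+R),\tag{3}$$
$$\sum_{i\in B}\mathrm e^{v_i}\le\exp\sum_{i\in B}c_i\quad\text{for every }B\subseteq L.\tag{4}$$
*Then, uniformly over these choices as $p\to0$,*
$$CT+\mathbb E\sum_{i\in L}c_i\ \ge\ \mathbb E\sum_{i\in L\cap X}(\Lambda+1+v_i)-o(k).\tag{5}$$

**Proposition 3.** *Fix $u$. Let $p$ be sufficiently small and $\mu=np\ge\Lambda^8$. There is a first stage with $T\le\mu\big(\Lambda+1+O(1/\Lambda)\big)/C$, and an estimate $\hat X(Y)$, such that $\mathbb E|\hat X\triangle X|=O(\mu/\Lambda^2)$.*

*Proof of Theorem 1.* For given $m$, a minimising bundle size is $b=\lceil 1/(\mathrm e^{Cm}-1)\rceil$. This is bounded, so $\eta=\Theta(\Lambda)$.

For the upper bound, take minimising $b$ and $m$. Bundles are infected independently with probability $1-q^b=bp(1+O(p))$, so we may apply Proposition 3 to them. If $\mu$ is the expected number of infected bundles, the expected number of tests is at most
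$$\frac\mu C\Big(\ln\frac{\mathrm e}{bp}+o(1)\Big)+bm\mu\big(1+O(\Lambda^{-2})\big).$$
The expected number found is at least $f(m)\mu(1-O(\Lambda^{-2}))$. The ratio is at most $\eta+o(1)$.

For the lower bound, take any scheme with $\mathrm{ETI}\le\eta$. Let $L=\{i:m_i\ge1\}$, and let $K=\mathbb E\sum_{i\in X}f(m_i)$ be the expected number found, so that $K\ge uk$. Taking $b=1$ in (2) gives $\eta f(m)\le(\Lambda+1)/C+m$. Therefore
$$T+\mathbb E\sum_im_i\le\eta K\le\frac{k(\Lambda+1)}C+\mathbb E\sum_{i\in X}m_i,$$
which gives (3) with $R=1+1/C$.

Put $c_i=Cm_i$ and $v_i=v(m_i)$, where $v(m)=C\eta f(m)-\Lambda-1$. By (2),
$$b\,\mathrm e^{v(m)}\le\mathrm e^{Cbm}\qquad(b\ge1,\ 1\le m\le M).\tag{6}$$
We now check (4). If $u=1$ then every $v_i$ equals $v(1)$, and (4) follows from (6).

If $u<1$, let $m_0=M$ for finite $M$, and $m_0=\lceil1/C\rceil$ for $M=\infty$. First suppose that every member of $B$ has $m_i\ge m_0$. For finite $M$, (4) is again (6). For $M=\infty$, we have $\mathrm e^{v_i}\le\mathrm e^{c_i}$, and the numbers $\mathrm e^{c_i}$ exceed $2$, so their sum is at most their product.

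For $m<m_0$ we have $v(m)\le Cm_0-C\eta\big(f(m_0)-f(m)\big)\to-\infty$. So for small $p$, adding such an individual to $B$ raises the left side of (4) by at most $\mathrm e^C-1$. It raises the right side by at least that much. Thus (4) holds for every $B$.

Now (5) reads $C\big(T+\mathbb E\sum_im_i\big)\ge C\eta K-o(k)$. Dividing by $CK$ completes the proof. ∎

Table I evaluates the theorem for $M=1$. Less sensitive tests make pooled information more expensive, so more of the work is left to the second stage.

**Table I.** The optimum with one confirmatory test per suspect (coefficients rounded).

| $u$ | $C$ | best $b$ | $\mathrm{ETI}^*_1$, up to $o(1)$ |
|---|---|---|---|
| 0.6 | 0.282 | 4 | $5.91\Lambda+4.38$ |
| 0.7 | 0.349 | 3 | $4.09\Lambda+3.88$ |
| 0.8 | 0.429 | 2 | $2.92\Lambda+3.40$ |
| 0.9 | 0.529 | 2 | $2.10\Lambda+2.87$ |
| 1 | 0.693 | 1 or 2 | $1.44\Lambda+2.44$ |

For $u<1$ and $M=\infty$, the minimum in (2) eventually has $b=1$, and
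$$\mathrm{ETI}^*_\infty=\frac\Lambda C+\frac{\ln\Lambda}{-\ln(1-u)}+O(1).$$
When $u<1$, only a positive individual test can make infection certain [1]. So this case of Theorem 1 covers every two-stage scheme that counts only certain infections. (Crediting individual tests made in the first stage raises $1/\mathrm{ETI}$ by at most $p$, which does not affect the theorem.)

For $u=1$, the optimum is $\log_2(\mathrm e/p)+1+o(1)$. A third stage does strictly better. Using bundles of two, and testing the second member only if the first is negative, gives $\log_2(\mathrm e/p)+\frac12+o(1)$.

For $u<1$, the pooled $(r,s)$ schemes of [1] are eventually worse than every power of $\Lambda$. To see this, put $x=1-q^{s-1}$. By [1, Theorem 1], their ETI is $\big(r/s+u^r(p+qx^r)\big)/(pu^{r+1})$. If $x^r>\sqrt p$, this exceeds $q/\sqrt p$. Otherwise $\mathrm e^{\Lambda/(2r)}\le1/x\le1+2/(sp)$, and the ETI is at least
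$$\frac r2\big(\mathrm e^{\Lambda/(2r)}-1\big)u^{-r}\ \ge\ \frac\Lambda4\,\mathrm e^{\Lambda/(4r)}u^{-r}\ \ge\ \frac\Lambda4\exp\sqrt{\Lambda\ln(1/u)}.$$

Our scheme can be run with $O(\Lambda^9)$ tests on average. However, it uses pools of size of order $1/p$ and decodes by exhaustive search. We also give no explicit bound on the $o(1)$ term, so Table I should not be read as a prediction at a particular prevalence.

## III. Results for the shortlist model

Let $\phi$ be the function on $[1,\infty)$ that agrees with $\ln$ at the integers and is linear between them.

**Theorem 4.** *Fix $u\in(0,1]$ and $\beta>1$. In the shortlist model, as $p\to0$,*
$$\tau^*(\beta)=\frac1C\Big(\ln\frac{\mathrm e}p-\phi(\beta)\Big)+o(1).$$

*Proof.* Let $b$ be the integer with $b<\beta\le b+1$, and put $c=\ln(1+1/b)$. Then $\phi(\beta)=\ln b+c(\beta-b)$.

For the lower bound we may assume $CT\le k(\Lambda+1)$, so (3) holds. Take $c_i=c$ and $v_i=cb-\ln b$. Condition (4) says that $\ln j\le\ln b+c(j-b)$ for positive integers $j$, which is true by concavity. Then (5) and $\mathbb E|L|\le\beta k$ give the bound.

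For the upper bound, take $b<\beta'<\beta$. Apply Proposition 3 to two disjoint populations, with bundles of sizes $b$ and $b+1$. Choose their expected numbers of infected bundles in the asymptotic ratio $(b+1-\beta'):(\beta'-b)$, and shortlist all members of the bundles estimated to be infected. Then $\mathbb E|L|/k\le\beta'+o(1)$ and $CT/k\le\Lambda+1-\phi(\beta')+o(1)$. Finally let $\beta'\uparrow\beta$. ∎

Koliander and Pichler [11] bound the performance of a limited test budget by rate–distortion theory, and ask for the true trade-off. Even for a shortlist containing every infected individual, that approach gives only $CT\ge n\big(h(p)-\beta p\,h(1/\beta)\big)$. This is the expression in Theorem 4 with $\phi(\beta)$ replaced by the strictly larger $\beta h(1/\beta)$. For perfect tests and $\beta=2$, the rate–distortion bound is too low by one test per infected individual.

### A. The lower bound

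We show that, after a little information is revealed, the infected individuals on the shortlist are covered by known sets containing *exactly one* infected individual each. Condition (4) then controls their entropy.

Three of the tools are borrowed. Entropy inequalities over the tests containing an individual were used for group testing lower bounds in [12]. Step 5 finds a sunflower [13] by passing to a maximal popular kernel, as in [14]. Revealing a small random fraction of the unknowns is a familiar device in inference [15].

We use the variational inequality
$$\mathbb E_Pg\le D(P\|Q)+\ln\mathbb E_Q\mathrm e^g\tag{7}$$
and its special case $H(P)+\mathbb E_Pg\le\ln\sum\mathrm e^g$, with the sum over the support of $P$. This gives $h(x)\le\lambda x+\mathrm e^{-\lambda}$. So if $S\subseteq V$ are random sets and $W$ determines $V$, then
$$H(S\mid W)\le\lambda\,\mathbb E|S|+\mathrm e^{-\lambda}\,\mathbb E|V|\qquad(\lambda\ge0).\tag{8}$$

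*Proof of Proposition 2.* Fix $0<\epsilon<1/\mathrm e$, and take $p$ small in terms of $\epsilon$. Constants in $O(\cdot)$ depend only on $u$ and $R$. Terms $o(\cdot)$ refer to $p\to0$ with $\epsilon$ fixed.

**Step 1: Accounting for information.** Let $Q$ be the law of $T$ independent Bernoulli$(a)$ variables. Put
$$\pi_i=\mathbb P(i\in X\mid Y),\qquad\Delta=D(P_Y\|Q),\qquad\Gamma=\mathbb E\sum_{i\notin L}D(\pi_i\|p).$$
By (1), the conditional law of $Y$ given any value of $X$ has divergence exactly $CT$ from $Q$. Hence $CT=I(X;Y)+\Delta$. Also,
$$H(X)=\mathbb E\sum_i\big[\pi_i\Lambda+(1-\pi_i)\ln(1/q)\big],\qquad H(X\setminus L\mid Y)\le\mathbb E\sum_{i\notin L}h(\pi_i).$$
Each summand in $H(X)$ equals $h(\pi_i)+D(\pi_i\|p)$ and is at least $\pi_i\Lambda$. Since $\mathbb E\sum_{i\in L}\pi_i=k$, the chain rule gives
$$CT-\Delta=I(X;Y)\ge k\Lambda+\Gamma-H(X\cap L\mid Y,X\setminus L).\tag{9}$$
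Bound the last entropy by (8) with $\mathrm e^{-\lambda}=C/2$, and compare with (3). We obtain
$$\Gamma+\Delta+\mathbb E|L|=O(k),\qquad T=O(k\Lambda).\tag{10}$$

We also need a way to bound $\Gamma$ from below. By (7), $D(\pi\|p)\ge p(1-\mathrm e^{-\lambda})-\lambda\pi$ for $\lambda\ge0$. Let $J$ be a fixed set of individuals and let $G_i$ be events determined by $Y$. Applying the inequality on $G_i\cap\{i\notin L\}$ gives
$$\Gamma\ge p\sum_{i\in J}\Big[(1-\mathrm e^{-\lambda})\mathbb P(G_i)-\lambda\,\mathbb P(G_i\mid i\in X)\Big]-p\,\mathbb E|L|.\tag{11}$$

**Step 2: An individual's results are nearly independent.** Put $\kappa=(u-a)/4$. Call pool $t$ *regular* if $\mathbb P(Y_t=1)\le a+2\kappa$, or equivalently $uq^{|A_t|}\ge2\kappa$. Regular pools have $p|A_t|=O(1)$. Let $N_i$ be the set of regular pools containing $i$, and let $r_i=|N_i|$.

Let $\delta_t=\mathbb E\,D\big(\mathbb P(Y_t=1\mid Y_1,\dots,Y_{t-1})\,\big\|\,a\big)$, so that $\sum_t\delta_t=\Delta$. By the chain rule and convexity, every set $N$ of pools satisfies $D(P_{Y_N}\|Q_N)\le\sum_{t\in N}\delta_t$. Pinsker's inequality then gives $\delta_t\ge8\kappa^2$ for an irregular pool, so there are $O(k)$ irregular pools.

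For each $i$ with $r_i\ge1$, choose $t\in N_i$ and take $G_i=\{Y_t=0\}$. Then $\mathbb P(G_i)-\mathbb P(G_i\mid i\in X)\ge2\kappa$. With $\lambda=2\kappa$, each bracket in (11) is at least $2\kappa^2$. Hence
$$p\,\#\{i:r_i\ge1\}=O(k).\tag{12}$$

For these individuals, put $S_i=\sum_{t\in N_i}(Y_t-a)$ and $w_i=2+\sum_{t\in N_i}\delta_t$. Hoeffding's inequality gives $Q(S_i^2/r_i>x)\le2\mathrm e^{-2x}$, so $\mathbb E_Q\exp(S_i^2/r_i)\le3$. Therefore
$$\mathbb ES_i^2\le r_iw_i,\qquad p\sum_{i:\,r_i\ge1}w_i=O(k).\tag{13}$$
The first bound follows from (7). The second follows from (10), (12) and the size bound on regular pools.

**Step 3: The cost of ruling individuals out.** Call $i$ *light* if $r_i<\epsilon\Lambda$, *heavy* if $r_i>\Lambda/\epsilon$, and *medium* otherwise. Since $p\sum_ir_i=O(T)$, the expected number of heavy infected individuals is $O(\epsilon k)$.

Let $V_0$ be the set of light individuals, and let $k_0=\mathbb E|X\cap L\cap V_0|$. The argument for the inequality in (9), applied within $V_0$, gives $I(X\cap V_0;Y)\ge k_0\Lambda-O(k)$.

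On the other hand, $Y$ depends on $X\cap V_0$ only through the set of pools that it meets. By (12) and the count of irregular pools, this set has expected size $O(\epsilon k\Lambda)$. By (8) with $\mathrm e^{-\lambda}=\epsilon$, its entropy is $O(\epsilon\ln\frac1\epsilon)k\Lambda$. Thus
$$k_0=O\big(\epsilon\ln\tfrac1\epsilon\big)k.\tag{14}$$

For $i\notin V_0$, now take $G_i=\{S_i\le2\kappa r_i\}$. Given $i\in X$, the sum $S_i$ has mean $4\kappa r_i$ and variance at most $r_i$. Together with (13), this gives
$$\mathbb P(G_i^c)=O(w_i/r_i),\qquad\mathbb P(G_i\mid i\in X)=O(1/r_i).\tag{15}$$
With $\lambda=\sqrt\Lambda$, each bracket in (11) is at least $1-o(1)w_i$. Also $p\,\#\{i\notin V_0\}\ge k-k_0$. So (13) and (14) give
$$\Gamma\ge k-O\big(\epsilon\ln\tfrac1\epsilon\big)k.\tag{16}$$

**Step 4: Infected individuals seldom hide one another.** A *witness* for an infected individual $i$ is a positive regular pool whose only infected member is $i$.

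For $i\notin V_0$, let $U_i$ count the pools in $N_i$ that miss $X\setminus\{i\}$. This count is independent of whether $i$ is infected. Given any value of $X$ with $i\notin X$ and $U_i\le\kappa r_i$, the sum $S_i$ has mean at least $3\kappa r_i$ and variance at most $r_i$. So $G_i^c$ has conditional probability at least $\frac12$. By (15), $\mathbb P(U_i\le\kappa r_i)=O(w_i/r_i)$.

Given $X\ni i$, the number of witnesses for $i$ is Binomial$(U_i,u)$. Put $\theta=\kappa u\epsilon\Lambda/4$. By Chebyshev's inequality and (13), the expected number of infected $i\notin V_0$ with fewer than $2\theta$ witnesses is $o(k)$.

Call distinct individuals $i,j$ *close* if $|N_i\cap N_j|\ge\Lambda^{2/3}$. Call a set a *clique* if its members are pairwise close. For regular pools $t,t'$, possibly equal,
$$\operatorname{Cov}(Y_t,Y_{t'})\ge u^2q^{|A_t|+|A_{t'}|}\big(q^{-|A_t\cap A_{t'}|}-1\big)\ge4\kappa^2p\,|A_t\cap A_{t'}|.$$
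Summing over $t,t'\in N_i$ gives
$$4\kappa^2p\sum_j|N_i\cap N_j|^2\le\operatorname{Var}S_i\le r_iw_i.$$
So the expected number of medium infected individuals who are close to another infected individual is at most
$$\frac{\Lambda^{-4/3}}{4\kappa^2}\sum_{i\text{ medium}}p\,r_iw_i=O\big(k\Lambda^{-1/3}/\epsilon\big)=o(k).$$

**Step 5: Shrinking a witness to a clique.** Let $L_0$ be the set of medium individuals in $L$. The *trace* of pool $t$ is $A_t\cap L_0$. Call a regular pool *crowded* if its trace has more than $\epsilon^{-3}$ members.

There are at most $\epsilon^3\sum_{i\in L_0}r_i\le\epsilon^2\Lambda|L|$ crowded pools, and each is a witness for at most one individual. So $O(\epsilon|L|)$ individuals have more than $\theta$ crowded witnesses. By Step 4, all but an expected $O(\epsilon k)$ members of $X\cap L_0$ have at least $\theta$ uncrowded witnesses.

Fix $X$ and $Y$, and take such an individual $i$. Let $g(B)$ count the uncrowded witnesses for $i$ whose trace contains $B$. Choose $B\ni i$ maximal under inclusion subject to
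$$g(B)\ge g(\{i\})\,(\ln\Lambda)^{1-|B|}.$$
Since $g(B)>0$, we have $|B|\le\epsilon^{-3}$. Hence $g(B)\ge\Lambda^{2/3}$, and $B$ is a clique.

By maximality, each $j\notin B$ lies in fewer than $g(B)/\ln\Lambda$ of these $g(B)$ traces. We can therefore greedily choose at least $\frac12\epsilon^3\ln\Lambda$ of these witnesses whose *petals* $(A_t\cap L_0)\setminus B$ are pairwise disjoint. Petals may be empty.

Let $\Pi$ be a random set containing each individual with probability $\epsilon$, independently of everything else. The chosen petals lie inside $\Pi$ independently, each with probability at least $\epsilon^{1/\epsilon^3}$. So with probability $1-o(1)$ one of them does. For that witness, $A_t\cap(L_0\setminus\Pi)$ is contained in $B$ and is therefore a clique.

Call $i\in X\cap L$ *good* if

- $i\in L_0\setminus\Pi$;
- $i$ is close to no other infected individual; and
- $i$ has a witness $t$ for which $A_t\cap(L_0\setminus\Pi)$ is a clique.

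Let $F$ be the set of members of $X\cap L$ that are not good. Steps 3–5 give $\mathbb E|F|=O(\epsilon\ln\frac1\epsilon)k$. By (8) with $\mathrm e^{-\lambda}=\epsilon$,
$$H(F\mid Y)=O\big(\epsilon\ln^2\tfrac1\epsilon\big)k.\tag{17}$$

**Step 6: Counting the remaining possibilities.** Reveal $W=(Y,\Pi,X\setminus L,F)$. This determines the set $L'=L_0\setminus(\Pi\cup F)$ and the status of everyone outside it. The set $X\cap L'$ consists precisely of the good individuals.

Let $B_1,B_2,\dots$ list the sets $A_t\cap L'$ for which pool $t$ is positive, $A_t$ has no infected member outside $L'$, and $A_t\cap L'$ is a clique. This list is determined by $W$. Each $B_j$ contains an infected individual, because there are no false positives. It contains only one, because good individuals are not close to each other. Every good individual lies in some $B_j$.

Put $B_j'=B_j\setminus(B_1\cup\dots\cup B_{j-1})$. Once $X$ is known on $B_1\cup\dots\cup B_{j-1}$, the set $X\cap B_j'$ is either forced to be empty or forced to be a singleton. Summing over the possible values $S$ of $X\cap L'$ given $W$, and using (4), we get
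$$\sum_S\exp\sum_{i\in S}v_i\ \le\ \prod_j\max\Big\{1,\sum_{i\in B_j'}\mathrm e^{v_i}\Big\}\ \le\ \exp\sum_{i\in L'}c_i.$$
By the special case of (7),
$$H(X\cap L'\mid W)\le\mathbb E\sum_{i\in L'}c_i-\mathbb E\sum_{i\in X\cap L'}v_i\le\mathbb E\sum_{i\in L}c_i-\mathbb E\sum_{i\in X\cap L}v_i.\tag{18}$$
The last step uses $c_i\ge0$ and $v_i\le c_i$, which is (4) for singletons.

Since $\Pi$ is independent of $(X,Y)$,
$$H(X\cap L\mid Y,X\setminus L)\le H(F\mid Y)+H(X\cap L'\mid W).$$
Substituting (16), (17) and (18) into (9) gives (5) with error $O(\epsilon\ln^2\frac1\epsilon)k$ for all sufficiently small $p$. As $\epsilon$ is arbitrary, the proposition follows. ∎

### B. The first stage

We use a Bernoulli design, and split the error events by their overlap with the true infected set, as in [16], [4]. Extra care is needed because we can afford only $o(1)$ spare tests per infected individual, and because $|X|$ is unknown.

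*Proof of Proposition 3.* Constants here depend only on $u$. Define $\nu$ by $u(1-\mathrm e^{-\nu})=a$. Put each individual in each pool independently with probability $1-\mathrm e^{-\nu/\mu}$. Use two batches, both in the first stage, of sizes
$$T_1=\big\lceil\mu(\Lambda+1+2/\Lambda)/C\big\rceil,\qquad T_2=\lceil\mu/\Lambda\rceil.$$
Call an integer $s$ *plausible* if $|s-\mu|\le\mu/\Lambda^3$. For each plausible $s$, let $\hat X_s$ be an $s$-set of maximum likelihood for the first batch. The second batch will choose between these candidates.

Condition on $X$, and suppose that $s=|X|$ is plausible. Then $T_1/s=(1+o(1))\Lambda/C$.

**Step 1: One pool.** For $J\subseteq X$, put $y=|J|/s$ and $x=1-y$. For one random pool, let $U$ and $Z$ indicate that it meets $J$ and $X$ respectively, and let $Y_0$ be its result. Define
$$\xi_1=\ln\frac{P(Y_0\mid U)}{P(Y_0)},\qquad\xi_2=\ln\frac{P(Y_0\mid Z)}{P(Y_0\mid U)}.$$
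Write $\nu'=\nu s/\mu$ and $z=1-\mathrm e^{-\nu'x}$. Then $\mathbb E\xi_2=\psi(x)$ and $\mathbb E\xi_1=\psi(1)-\psi(x)$, where
$$\psi(x)=\mathrm e^{-\nu'(1-x)}\big(h(uz)-z\,h(u)\big).$$
We have $\psi(0)=0$ and $\psi(1)=C+O(\Lambda^{-3})$. Differentiating twice gives
$$\psi''(x)=\frac{\nu'^2\mathrm e^{-\nu'}}{1-z}\Big(D(u\|uz)-\frac{(u-uz)^2}{uz(1-uz)}\Big)<0,$$
because relative entropy is less than $\chi^2$-divergence.

Thus, at $\nu'=\nu$, we have $2\psi(\frac12)=C+4\gamma$ for some $\gamma>0$. By concavity, and continuity in $\nu'$, for small $p$,
$$\mathbb E\xi_1\le(C-3\gamma)y\quad(y\le\tfrac12),\qquad\mathbb E\xi_2\ge(C+3\gamma)x\quad(x\le\tfrac12).$$

For $y\le\frac12$, the variable $\xi_1$ is bounded, and is $O(y)$ except on the event $U=1$, which has probability $O(y)$. So $\mathbb E\xi_1^2=O(y)$.

For $x\le\frac12$, the variable $\xi_2$ is $O(x)$ except on the event $\{U=0,Z=1\}$, which has probability $\Theta(x)$. On that event, it is bounded if $Y_0=0$ and equals $\ln(1/z)$ if $Y_0=1$. Cap this last value at a large constant $c_0$. If the cap has any effect, the new mean is at least $\Theta(x)c_0-O(x)$, which is still at least $(C+3\gamma)x$. The capped variable is bounded, is at most $\xi_2$, and has second moment $O(x)$.

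Taylor expansion now gives a constant $\rho\in(0,1)$ such that
$$\mathbb E\mathrm e^{\rho\xi_1}\le\mathrm e^{\rho(C-2\gamma)y}\quad(y\le\tfrac12),\qquad\mathbb E\mathrm e^{-\rho\xi_2}\le\mathrm e^{-\rho(C+2\gamma)x}\quad(x\le\tfrac12).\tag{19}$$

**Step 2: The candidate of the right size.** Let $\Xi_1(J)$ and $\Xi_2(J)$ be the sums of $\xi_1$ and $\xi_2$ over the first batch. Their sum $\Xi$ does not depend on $J$. Put $\ell=s-|J|$.

Condition on the results and on which pools contain each member of $X$. For an $s$-set $X'$ with $X'\cap X=J$, the likelihood ratio of $X'$ to $X$ has conditional mean $\mathrm e^{-\Xi_2(J)}$. By Markov's inequality and a union bound, the conditional probability that $\hat X_s\cap X=J$ is at most
$$\min\Big\{1,\binom n\ell\mathrm e^{-\Xi_2(J)}\Big\}\le\binom n\ell^{\rho}\mathrm e^{-\rho\Xi_2(J)}.\tag{20}$$

First suppose $\mu/\Lambda^2\le\ell\le s/2$. Then $\ln\binom n\ell\le(1+o(1))\ell\Lambda$, so by (19) the mean of (20) is at most $p^{\rho\gamma\ell}$. There are at most $(2\mathrm e\Lambda^2)^\ell$ choices of $J$ for each $\ell$. These cases have total probability $o(\Lambda^{-2})$.

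Next suppose $j=|J|<s/2$. We have $\operatorname{Var}\Xi=O(\mu\Lambda)$ and
$$\ln\binom ns\le\mu(\Lambda+1)+O(\mu/\Lambda^2),\qquad\mathbb E\Xi\ge\mu(\Lambda+1+2/\Lambda)-O(\mu/\Lambda^2).$$
So $\Xi\ge\ln\binom ns+\mu/\Lambda$ except with probability $O(\Lambda^3/\mu)$. Also $\binom n{s-j}\le(2p)^j\binom ns$. Outside the exceptional event, (20) is therefore at most
$$\mathrm e^{-\rho\mu/\Lambda}(2p)^{\rho j}\mathrm e^{\rho\Xi_1(J)}.$$
By (19), this has mean at most $\mathrm e^{-\rho\mu/\Lambda}p^{\rho\gamma j}$. The sum over $J$ is at most $\mathrm e^{-\rho\mu/\Lambda}(1+p^{\rho\gamma})^s=o(\Lambda^{-2})$.

Altogether, $|\hat X_s\triangle X|\le2\mu/\Lambda^2$ with probability $1-o(\Lambda^{-2})$.

**Step 3: Choosing a candidate.** Let $Z_t(X')$ indicate that pool $t$ meets $X'$. Let $\hat X$ be the candidate $X'$ that minimises the average of $(Y_t-uZ_t(X'))^2$ over the second batch. Up to a term not depending on $X'$, this average has expectation
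$$u^2\,\mathbb P\big(Z_t(X')\ne Z_t(X)\big)=\Theta\big(|X'\triangle X|/\mu\big).$$
There are at most $\mu$ candidates, and given $X$ they are independent of the second batch. By Hoeffding's inequality, all the averages are within $\Lambda^{-2}$ of their expectations, except with probability at most $2\mu\exp(-2\mu/\Lambda^5)=o(\Lambda^{-2})$. Hence $|\hat X\triangle X|=O(\mu/\Lambda^2)$ with probability $1-o(\Lambda^{-2})$.

Finally, $|X|$ is implausible with probability at most $\Lambda^6/\mu\le\Lambda^{-2}$. In every case $|\hat X\triangle X|\le3\mu+\big||X|-\mu\big|$, and the last term has mean at most $\sqrt\mu\le\mu/\Lambda^4$. So $\mathbb E|\hat X\triangle X|=O(\mu/\Lambda^2)$ on average over the design, and some fixed design does as well. ∎
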